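\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\Lip}{Lip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The proximal point algorithm and the harmonic map heat flow]
{The proximal point algorithm and the harmonic map heat flow
from closed manifolds into complete $\CAT(1)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the proximal point algorithm for the Dirichlet energy of maps
from a closed Riemannian manifold into a complete $\CAT(1)$ space.
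The target need not be locally compact and the image need not be small.
Every Lipschitz map starts a unique Lipschitz harmonic map heat flow.
On compact time intervals before the first singular time, small
proximal steps have unique global minimizers, and these converge to the
flow with order $1/2$. If the domain is a surface, then the flow exists
for all time from every map of finite energy, and each singular time
costs at least $4\pi$ of energy. On a surface, from Lipschitz data of
energy less than $4\pi$, the algorithm with small steps runs forever
with a uniform Lipschitz bound. This threshold is optimal.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $M$ be a closed connected Riemannian manifold of dimension $n$,
$(X,d)$ a complete $\CAT(1)$ space, and $E$ the Korevaar--Schoen energy
of maps of $M$ into $X$, normalized to be $\frac12\int_M|dv|^2$ in the
smooth case. Put
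\[
 \rho(p,q)=2\sin\frac{\min\{d(p,q),\pi\}}{2}
 \quad\text{and}\quad
 D(u,v)^2=\int_M\rho(u,v)^2\,dx .
\]
We prove three theorems on the proximal point algorithm
\begin{equation}\label{eq:ppa}
 u_{k}=\Argmin_{v\in L^2(M,X)}
 \left\{E(v)+\frac1{\lambda_k}\int_M
 \varphi\Bigl(\frac{\rho(v,u_{k-1})^2}{2}\Bigr)dx\right\}
\end{equation}
and the flow that it generates. We write
$t_k=\lambda_1+\dots+\lambda_k$. The remaining terminology is explained
after the statements.

\begin{theorem}\label{thm:local}
Let $u_0\colon M\to X$ be Lipschitz. Then there is a unique regular
solution $u$ of the harmonic map heat flow with $u(0)=u_0$, defined on
a maximal interval $[0,T)$, and the following hold.
\begin{enumerate}
\item[(i)] $T\geq\theta/\max\{1,\Lip u_0\}^2$, where $\theta>0$ depends
only on $M$, and $u$ is locally Lipschitz on $M\times(0,T)$.
If $T<\infty$, then $\{u(t):t<T\}$ is not equicontinuous.
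\item[(ii)] For each penalty $\varphi$ and each $S<T$ there are
$\lambda_*,C>0$ with the following property. If
$\lambda_1,\dots,\lambda_N\in(0,\lambda_*]$ and $t_N\leq S$, then for
each $k\leq N$ the problem~\eqref{eq:ppa} has exactly one solution,
$\Lip u_k\leq C$, and
\[
 D\bigl(u_k,u(t_k)\bigr)\leq C\max_{l\leq N}\sqrt{\lambda_l}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:surface}
Let $n=2$ and $E(u_0)<\infty$. Then there is exactly one continuous
curve $u\colon[0,\infty)\to L^2(M,X)$ such that $u(0)=u_0$, the
function $E(u(t))$ is nonincreasing, and $u$ is a regular solution on
each component of $(0,\infty)\setminus\Sigma$ for some finite set
$\Sigma$. One can choose $\Sigma$ so that
\[
 E(u(T))\leq\lim_{t\uparrow T}E(u(t))-4\pi
\]
for all $T\in\Sigma$. This set has at most $E(u_0)/(4\pi)$ elements,
and it is empty if $E(u_0)\leq4\pi$.
\end{theorem}

\begin{theorem}\label{thm:forever}
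Let $n=2$, $L\geq1$, and $\mathcal E<4\pi$, and let $\varphi$ be a
penalty. Then there are $\lambda_*,L_*>0$ such that the following hold
whenever $\Lip u_0\leq L$, $E(u_0)\leq\mathcal E$, and $\{\lambda_k\}$
is a sequence in $(0,\lambda_*]$.
\begin{enumerate}
\item[(i)] For all $k\in\N$, the problem~\eqref{eq:ppa} has exactly one
solution and $\Lip u_k\leq L_*$.
\item[(ii)] If $X$ is compact and $\sum_k\lambda_k=\infty$, then a
subsequence of $\{u_k\}$ converges uniformly to a harmonic map
homotopic to $u_0$.
\end{enumerate}
\end{theorem}

By a \emph{penalty} we mean a convex function
$\varphi\colon[0,2]\to[0,\infty]$ which is of class $C^2$ near $0$ and
satisfies $\varphi(0)=0$ and $\varphi'(0)=1$. The integrand
in~\eqref{eq:ppa} may thus be $\rho^2/2$, or $\min\{d,\pi\}^2/2$, or
$\frac12\tan d\sin d$. The last one corresponds to
$\varphi(s)=s+s^2/(2-2s)$ for $s<1$ and $\varphi(s)=\infty$ for
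$s\geq1$.

A curve $u$ from an interval $I$ into $L^2(M,X)$ is a \emph{regular
solution} of the harmonic map heat flow if, on each compact interval
$J\subset I$, it is absolutely continuous, $\Lip u(t)$ is bounded, and
there is $\Lambda\geq0$ such that every $v$ of finite energy satisfies
\begin{equation}\label{eq:evi}
 \frac{d}{dt}D(u(t),v)^2+2E(u(t))\leq2E(v)+\Lambda D(u(t),v)^2
\end{equation}
for almost all $t\in J$. This notion does not involve $\varphi$.
It gives the usual flow for smooth targets and for $\CAT(0)$ targets;
see Remark~\ref{rem:consistent}. A Lipschitz map is \emph{harmonic} if
it minimizes $E$ among the maps which agree with it outside any
sufficiently small ball.

In 1964, Eells and Sampson~\cite{ES} introduced the harmonic map heat
flow between closed manifolds. They showed that it always exists for a
short time, and for all time if the target is nonpositively curved.
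In 1985, Struwe~\cite{Str} constructed a global flow with finitely many
singularities from a surface into any closed manifold. Chang, Ding,
and Ye~\cite{CDY} later showed that singularities do occur.

For singular targets, Jost~\cite{J95,J98} and Mayer~\cite{May} replaced
the differential equation with iterated resolvents of the energy.
In 2026, Lin, Segatti, Sire, and Wang~\cite{LSSW} and Zhang and
Zhu~\cite{ZZ} proved Lipschitz regularity of the resulting flow; see
also~\cite{HZZ}. For closed domains these works give the following.

\begin{theorem}[\cite{May,LSSW,ZZ}]\label{thm:known}
Let $X$ be a complete $\CAT(0)$ space and $u_0$ a bounded map of finite
energy. Then the $k$th proximal iterate with integrand $d^2/2$ and step
$t/k$ converges in $L^2$, as $k\to\infty$, to a map $u(t)$, and $u$ is
locally Lipschitz on $M\times(0,\infty)$.
\end{theorem}

Ba\v{c}\'ak~\cite{Bac} established $\Delta$-convergence of the proximal
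point algorithm for convex functions with minimizers on complete
$\CAT(0)$ spaces. Kimura and Kohsaka~\cite{KK16,KK17} extended this to
complete $\CAT(1)$ spaces in which all distances are less than $\pi/2$,
by means of the function $\tan d\sin d$. The paper~\cite{KK17} is our
starting point. Related results are due to Ohta and P\'alfia~\cite{OP}
and to Esp\'{\i}nola and Nicolae~\cite{EN}, who suggested applying these
resolvents to energy functionals, as Jost had done.

That theory cannot be applied to $E$ directly. The space $L^2(M,\Sph^2)$
with its geodesic metric contains round spheres of arbitrarily small
radius, so it has no upper curvature bound. The energy is not convex in
general. If $X$ is not locally compact, then the sublevel sets of $E$
are not compact either, and even the solvability of~\eqref{eq:ppa}
needs a proof.

The closest earlier results for $\CAT(1)$ targets with large image
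concern the stationary problem. Breiner, Fraser, Huang, Mese, Sargent,
and Zhang~\cite{B2} extended the theorem of Sacks and
Uhlenbeck~\cite{SU} to compact locally $\CAT(1)$ spaces by harmonic
replacement. Breiner and Lakzian~\cite{BL} obtained an energy gap and
bubble tree convergence in that setting. For the flow, it is remarked
in~\cite{LSSW} that the elliptic regularization used there allows
convex subsets of $\CAT(\kappa)$ spaces as targets.
Theorems~\ref{thm:local} and~\ref{thm:surface} hold for every complete
$\CAT(1)$ space, for example for Hilbert spheres and for spherical
buildings of infinite thickness. The constant $4\pi$ is the energy of
the identity map of $\Sph^2$.

Our method is based on maximizers of averages of $\cos d$, which
appear in~\cite[Theorem~4.1]{KK17}. They are normalized barycenters in
the Euclidean cone over $X$. We obtain the resolvent as a limit of
fixed points of such averaging maps, and the variance inequality in the
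cone shows that it is a global minimizer. Several ingredients are
borrowed. Averaging by barycenters goes back to Jost~\cite{J94}, and the
cone was used for harmonic maps in~\cite{B1}. The gradient estimate
adapts the mirror coupling~\cite{Ken} and the doubling of
variables~\cite{IL}. The error estimate follows the scheme
of~\cite[Chapter~4]{AGS}. The bound $4\pi$ is suggested by Mese's
curvature bound for minimal surfaces~\cite{Mes}; we prove it directly
for proximal iterates, without forming a limit map.

We do not treat domains with boundary, or the flow after its first
singular time when $n\geq3$. Convergence of~\eqref{eq:ppa} to the flow
is proved only for Lipschitz data and before the first singular time.

Section~\ref{sec:pre} collects the tools that we need.
Section~\ref{sec:res} constructs the resolvent of $E$.
Section~\ref{sec:ppa} proves Theorem~\ref{thm:local}, and
Section~\ref{sec:surf} proves Theorems~\ref{thm:surface}
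and~\ref{thm:forever}. Section~\ref{sec:cor} contains three corollaries,
among them the optimality of $4\pi$ in Theorem~\ref{thm:forever} and a
sharp lower bound for the energy of sweepouts by spheres.

\section{Preliminaries}\label{sec:pre}

We write $|xy|$ for the distance in $M$, $S_x$ for the unit sphere of
$T_xM$, and $d\xi$ for the uniform probability measure on $S_x$.
The complete metric space $(L^2(M,X),D)$ consists of the Borel maps with
separable range, modulo null sets. The metrics $\rho$ and $d$ assign the
same length to each curve, so they give the same Lipschitz constants
and metric differentials for Lipschitz maps on $M$. In
Sections~\ref{sec:pre}--\ref{sec:ppa}, the letter $C$ denotes constants
depending only on $M$ and $\varphi$. Inequalities involving $\Delta$ are
meant in the sense of distributions.

If $L\geq1$ and $u,v$ are $L$-Lipschitz, then integration over a ball of
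radius $\max\rho(u,v)/(4L)$ about a maximum point gives
\begin{equation}\label{eq:interp}
 \max_M\rho(u,v)^{n+2}\leq CL^nD(u,v)^2 .
\end{equation}

Let $Y=\{rp:r\geq0,\ p\in X\}$ be the Euclidean cone over $X$, and regard
$X$ as its unit sphere. Put $|rp|=r$ and
$\ip{rp}{sq}=rs\cos\min\{d(p,q),\pi\}$. The metric of $Y$ extends $\rho$
and is given by
\begin{equation}\label{eq:cone}
 \rho(rp,sq)^2=r^2+s^2-2\ip{rp}{sq}=(r-s)^2+rs\,\rho(p,q)^2 .
\end{equation}
By Berestovskii's theorem~\cite[Theorem~II.3.14]{BH}, $Y$ is a complete
$\CAT(0)$ space. Hence~\cite[Corollary~2.1.3]{KS} all $p,q,p',q'\in Y$
satisfy
\begin{equation}\label{eq:quad}
\begin{split}
 \rho(q,p')^2+\rho(p,q')^2
 &\leq\rho(p,p')^2+\rho(q,q')^2+\rho(p,q)^2+\rho(p',q')^2\\
 &\quad-\bigl(\rho(p,q)-\rho(p',q')\bigr)^2 .
\end{split}
\end{equation}

A compactly supported probability measure $\mu$ on $Y$ has a barycenter
$b(\mu)$, the minimizer of $q\mapsto\int\rho(q,z)^2d\mu(z)$.

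\begin{lemma}\label{lem:bar}
For each coupling $\gamma$ of $\mu$ and $\mu'$ we have
$\rho(b(\mu),b(\mu'))\leq\int\rho\,d\gamma$. Moreover,
$\int\ip qz\,d\mu(z)\leq\ip q{b(\mu)}$ for all $q\in Y$, with equality if
$q$ is a nonnegative multiple of $b(\mu)$.
\end{lemma}

\begin{proof}
Put $b=b(\mu)$. The first assertion and the variance inequality
$\int\rho(q,z)^2d\mu\geq\int\rho(b,z)^2d\mu+\rho(q,b)^2$ are proved
in~\cite[Sections~4 and~6]{Stu}. Minimality along the ray through $b$
gives $\int\ip bz\,d\mu=|b|^2$. Expanding the variance inequality
by~\eqref{eq:cone} now gives the second assertion.
\end{proof}

For $v\in L^2(M,X)$ and $\eps>0$, put
\[
 e_\eps(v)(x)=\frac n{\eps^2}\int_{S_x}
 \rho\bigl(v(x),v(\exp_x\eps\xi)\bigr)^2d\xi,
 \qquad E_\eps(v)=\frac12\int_Me_\eps(v)\,dx,
\]
and $E(v)=\limsup_{\eps\to0}E_\eps(v)$. For a real function $h$, the same
formulas give $E(h)=\frac12\int|\nabla h|^2$. We use the following known
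facts.

\begin{lemma}[{\cite[Chapters~1 and~2]{KS}, \cite[Sections~3 and~4]{LW}, \cite{GT}}]
\label{lem:KS}
Let $E(v)<\infty$.
\begin{enumerate}
\item[(i)] At almost every $x$, the map $v$ has an approximate metric
differential, whose square is a nonnegative quadratic form $\Gamma_v(x)$
on $T_xM$. The measures $e_\eps(v)\,dx$ converge weakly to $e(v)\,dx$,
where $e(v)$ is the trace of $\Gamma_v$.
\item[(ii)] For open $U\subset M$, the quantity
$E(v;U)=\frac12\int_Ue(v)\,dx$ is lower semicontinuous along
$D$-convergent sequences of bounded energy.
\item[(iii)] There is $g\in L^2(M)$ such that
$\rho(v(x),v(y))\leq(g(x)+g(y))|xy|$ for all $x,y$ outside a null set.
\end{enumerate}
\end{lemma}

The measure $d\xi\,dx$ is invariant under the geodesic flow and under
$\xi\mapsto-\xi$. Thus the distribution of $(x,\exp_x\eps\xi)$ is
symmetric, and so is the operator
\[
 \Delta_\eps h(x)=\frac{2n}{\eps^2}\int_{S_x}
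 \bigl(h(\exp_x\eps\xi)-h(x)\bigr)d\xi .
\]
For smooth $h$, we have $\Delta_\eps h\to\Delta h$ uniformly. Let
$\chi\geq0$ have modulus of continuity $\omega$. Dividing a geodesic into
$N$ equal parts and using the same invariance and the Cauchy--Schwarz
inequality, we get
\begin{equation}\label{eq:subdiv}
 \int_M\chi\,e_{N\eps}(v)\,dx
 \leq\int_M\bigl(\chi+\omega(N\eps)\bigr)e_\eps(v)\,dx .
\end{equation}
In particular $E_{N\eps}\leq E_\eps$. Put $\eps_j=2^{-j}$. Since
$E_\eps(v)$ is continuous in $\eps$, it follows that $E_{\eps_j}(v)$
increases to $E(v)$. Since $E_\eps$ is $D$-continuous, $E$ is lower
semicontinuous, and
\begin{equation}\label{eq:gamma}
 E(v)\leq\liminf_{j\to\infty}E_{\eps_j}(v_j)
 \quad\text{whenever } D(v_j,v)\to0 .
\end{equation}
The same holds for real functions.

\begin{lemma}\label{lem:geo}
There is $K\geq1$, depending only on $M$, with the following property.
Let $P$ be the parallel transport along a minimizing geodesic from $x$
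to $y$. For all small $\eps$, uniformly in $x,y\in M$ and $\xi\in S_x$,
\begin{gather}
 |\exp_x(\eps\xi)\,\exp_y(\eps P\xi)|\leq(1+K\eps^2)|xy|,\label{eq:par}\\
 \int_{S_x}|\exp_x(\eps\xi)\,y|^2d\xi\leq|xy|^2+K\eps^2 .\label{eq:semi}
\end{gather}
If $x\neq y$, $\nu\in S_x$ is the initial direction of the geodesic, and
$O\xi=P(\xi-2(\xi\cdot\nu)\nu)$, then
\begin{equation}\label{eq:mirror}
 |\exp_x(\eps\xi)\,\exp_y(\eps O\xi)|
 \leq|xy|-2\eps\,\xi\cdot\nu+K\eps^2
\end{equation}
for all $\eps$ that are small in terms of a positive lower bound
for $|xy|$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the geodesic with unit speed, and consider the curves
$s\mapsto\exp_{\gamma(s)}\eps V(s)$. If $V$ is parallel with $V(0)=\xi$,
their velocity is the value at $\eps$ of a Jacobi field with unit initial
value and zero initial derivative. This gives~\eqref{eq:par}.
For~\eqref{eq:mirror}, let $V$ join $\xi$ to $O\xi$ with parallel normal
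part and affine tangential part. The first variation of length is
$-2\xi\cdot\nu$, and the second variation consists of the curvature term
alone. Finally, \eqref{eq:semi} follows from the uniform semiconcavity
of squared distance functions on $M$ by pairing $\xi$ with $-\xi$.
\end{proof}

\section{Fundamental properties of the resolvent of the energy}
\label{sec:res}

Fix a penalty $\varphi$ and put
$\Phi(v,f)=\int_M\varphi(\rho(v,f)^2/2)\,dx$. The next lemma is the basis
of the paper. The competitor $v$ in it is arbitrary.

\begin{lemma}\label{lem:res}
There are $C_0\geq1$ and $\theta_0\in(0,1/(2C_0)]$, depending only on $M$
and $\varphi$, with the following property. Let $L\geq1$, let
$f\colon M\to X$ be $L$-Lipschitz, and let
$0<\sigma=\lambda L^2\leq\theta_0$. Then $\lambda E+\Phi(\cdot,f)$ has
exactly one minimizer $u=R_\lambda f$, and the following hold.
\begin{enumerate}
\item[(i)] $\Lip u\leq(1+C_0\sigma)L$, $\rho(u,f)^2\leq C_0\sigma$, and
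$D(u,f)^2\leq2\lambda(E(f)-E(u))$.
\item[(ii)] Every $v$ of finite energy satisfies
\[
 2\lambda\bigl(E(u)+E(\rho(u,v))-E(v)\bigr)+(1-C_0\sigma)D(u,v)^2
 \leq(1+C_0\sigma)D(f,v)^2 .
\]
\item[(iii)] If $f'$ is $L$-Lipschitz and $h=\rho(u,R_\lambda f')^2$, then
\[
 (1-C_0\sigma)h-\lambda\Delta h\leq(1+C_0\sigma)\rho(f,f')^2 .
\]
\item[(iv)] If $q\in X$ and $c=\ip qu$, then
$-\Delta c\geq e(u)\,c-5\rho(u,f)/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first solve a problem with $E_\eps$ in place of $E$. For small
$\eps>0$, define $\alpha\in(0,1)$ by
\begin{equation}\label{eq:alpha}
 (1-\alpha)\eps^2=2n\lambda\alpha .
\end{equation}
Let $\mathcal K$ be the set of all $v\colon M\to X$ such that
\[
 \Lip v\leq L':=(1+\beta\sigma)L
 \quad\text{and}\quad
 \rho(v(x),f(y))^2\leq2L^2\bigl(|xy|^2+4nK\lambda\bigr)
\]
for all $x,y\in M$. The constant $\beta$ is chosen below. We then take
$\theta_0$ small, in particular so that $L'\leq2L$. The constants $C$ do
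not depend on $\beta$. The set $\mathcal K$ contains $f$ and is complete
in the uniform metric.

For $v\in\mathcal K$, put $w_v=\varphi'(\rho(v,f)^2/2)$ and
$F_v(x)=w_v(x)f(x)\in Y$. Since $\rho(v,f)^2\leq8nK\sigma$, we have
$1\leq w_v\leq1+C\sigma\leq3/2$. Let $v'$, $w_{v'}$, and $F_{v'}$ be
objects of the same kind for an $L$-Lipschitz map $f'$, possibly equal
to $f$. Then
\[
 |w_v(x)-w_{v'}(y)|\leq C\sqrt\sigma\,
 \bigl(\rho(v(x),v'(y))+\rho(f(x),f'(y))\bigr),
\]
and~\eqref{eq:cone} gives
\begin{equation}\label{eq:F}
 \rho(F_v(x),F_{v'}(y))^2
 \leq(1+C\sigma)\rho(f(x),f'(y))^2+C\sigma\rho(v(x),v'(y))^2 .
\end{equation}

Consider the probability measure
\[
 \mu_{v,x}=(1-\alpha)\int_{S_x}\delta_{v(\exp_x\eps\xi)}\,d\xi
 +\alpha\,\delta_{F_v(x)}
\]
and put $m_v(x)=|b(\mu_{v,x})|$. Lemma~\ref{lem:bar} with $q=v(x)$
and~\eqref{eq:alpha} yield
\begin{equation}\label{eq:m}
 m_v\geq(1-\alpha)(1-2L^2\eps^2)+\alpha(1-4nK\sigma)
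 \geq1-C\alpha\sigma\geq1-\frac\alpha4 .
\end{equation}
So we can define $Gv\colon M\to X$ by $b(\mu_{v,x})=m_v(x)\,Gv(x)$.
Let $G'$ be the corresponding map for $f'$. By~\eqref{eq:cone},
\eqref{eq:m}, and Lemma~\ref{lem:bar}, each linear isometry
$O\colon T_xM\to T_yM$ satisfies
\begin{equation}\label{eq:two}
\begin{split}
 &(1-C\alpha\sigma)\,\rho(Gv(x),G'v'(y))\\
 &\quad\leq(1-\alpha)\int_{S_x}
 \rho\bigl(v(\exp_x\eps\xi),v'(\exp_y\eps O\xi)\bigr)d\xi
 +\alpha\,\rho(F_v(x),F_{v'}(y)).
\end{split}
\end{equation}

We claim that $G$ is a strict contraction of $\mathcal K$ into itself.
Take $f'=f$, $v'=v$, and $O=P$ in~\eqref{eq:two}. By~\eqref{eq:par},
\eqref{eq:alpha}, \eqref{eq:F}, and $\lambda\leq\sigma$,
\[
 (1-C\alpha\sigma)\Lip Gv\leq(1-\alpha)L'+\alpha L+C\alpha\sigma L
 =L'-(\beta-C)\alpha\sigma L .
\]
With $\beta=3C$, this gives $\Lip Gv\leq L'$. Next, Lemma~\ref{lem:bar}
implies that
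$m_v(1-\ip q{Gv})\leq\int(|z|-\ip qz)\,d\mu_{v,x}$ at $x$, for all
$q\in X$. Taking $q=f(y)$ and using~\eqref{eq:semi}, we get
\begin{align*}
 m_v(x)\rho(Gv(x),f(y))^2
 &\leq2L^2(1-\alpha)\bigl(|xy|^2+4nK\lambda+K\eps^2\bigr)
   +\tfrac32\alpha L^2|xy|^2\\
 &\leq\Bigl(1-\frac\alpha4\Bigr)2L^2\bigl(|xy|^2+4nK\lambda\bigr).
\end{align*}
Thus $Gv\in\mathcal K$ by~\eqref{eq:m}. Finally, \eqref{eq:F}
and~\eqref{eq:two} with $f'=f$, $x=y$, and $O$ the identity bound the
Lipschitz constant of $G$ by
$(1-\alpha+C\alpha\sqrt\sigma)/(1-C\alpha\sigma)$, which is less than $1$
for small $\theta_0$. This proves the claim. Let $u^\eps$ be the fixed
point of $G$, and write $w=w_{u^\eps}$ and $m=m_{u^\eps}$.

We next compare $u^\eps$ with an arbitrary $v\in L^2(M,X)$. Use the
equality in Lemma~\ref{lem:bar} for $q=u^\eps(x)$ and the inequality for
$q=v(x)$. With $x'=\exp_x\eps\xi$, their difference reads
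\begin{align*}
 m\,\rho(u^\eps,v)^2
 &\leq(1-\alpha)\int_{S_x}
 \bigl(\rho(v(x),u^\eps(x'))^2-\rho(u^\eps(x),u^\eps(x'))^2\bigr)d\xi\\
 &\quad+\alpha w\bigl(\rho(v,f)^2-\rho(u^\eps,f)^2\bigr).
\end{align*}
Integrate over $M$, symmetrize in $(x,x')$, and apply~\eqref{eq:quad} to
$u^\eps(x)$, $v(x)$, $u^\eps(x')$, $v(x')$. The term
$(1-\alpha)D(u^\eps,v)^2$ appears on the right. We move it to the left,
use~\eqref{eq:alpha} and~\eqref{eq:m}, and divide by $\alpha$. The
result is
\begin{equation}\label{eq:global}
\begin{split}
 (1-C\sigma)D(u^\eps,v)^2
 &\leq2\lambda\bigl(E_\eps(v)-E_\eps(u^\eps)-E_\eps(\rho(u^\eps,v))\bigr)\\
 &\quad+\int_Mw\bigl(\rho(v,f)^2-\rho(u^\eps,f)^2\bigr)dx .
\end{split}
\end{equation}
As $\varphi$ is convex, the last integral is at most
$2\Phi(v,f)-2\Phi(u^\eps,f)$. Write $u^j=u^{\eps_j}$ and
$J_j=\lambda E_{\eps_j}+\Phi(\cdot,f)$. For small $\theta_0$, we obtain
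\begin{equation}\label{eq:strong}
 J_j(v)\geq J_j(u^j)+\tfrac14D(u^j,v)^2 .
\end{equation}

We now let $j\to\infty$. The functionals $J_j$ increase to
$J=\lambda E+\Phi(\cdot,f)$. For $i>j$, \eqref{eq:strong} gives
$\frac14D(u^j,u^i)^2\leq J_i(u^i)-J_j(u^j)$. Also
$J_j(u^j)\leq\lambda E(f)$. Hence $\{u^j\}$ is a Cauchy sequence, and
by~\eqref{eq:interp} it converges uniformly to some $u\in\mathcal K$.
By~\eqref{eq:gamma},
\[
 J(u)\leq\lim_jJ_j(u^j)\leq\lim_jJ_j(u)=J(u).
\]
So $E_{\eps_j}(u^j)\to E(u)$, and~\eqref{eq:strong} shows that $u$ is the
only minimizer of $J$. The part~(i) follows from $u\in\mathcal K$,
$J(u)\leq J(f)$, and $\varphi(s)\geq s$. The part~(ii) follows
from~\eqref{eq:global}, \eqref{eq:gamma}, and $1\leq w\leq1+C\sigma$.

For~(iii), apply~\eqref{eq:two} to the two fixed points, with $x=y$ and
$O$ the identity. Square it, and use Jensen's inequality
and~\eqref{eq:F}. The squared distance $h^\eps$ between the fixed points
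then satisfies
\[
 (1-C\sigma)h^\eps-\lambda\Delta_\eps h^\eps\leq(1+C\sigma)\rho(f,f')^2 .
\]
Since $\Delta_\eps$ is symmetric, this passes to the limit against smooth
test functions.

It remains to show~(iv). Put $c^\eps=\ip q{u^\eps}$. Lemma~\ref{lem:bar}
and~\eqref{eq:alpha} give
\begin{align*}
 m&=1-\alpha-\alpha\lambda\,e_\eps(u^\eps)+\alpha w\ip{u^\eps}f,\\
 m\,c^\eps&\geq(1-\alpha)c^\eps+\alpha\lambda\Delta_\eps c^\eps
 +\alpha w\ip qf .
\end{align*}
Since $|\ip qf-\ip{u^\eps}fc^\eps|\leq3\rho(u^\eps,f)$ and $w\leq3/2$,
\[
 -\Delta_\eps c^\eps\geq e_\eps(u^\eps)\,c^\eps-5\rho(u^\eps,f)/\lambda .
\]
It suffices to see that $e_{\eps_j}(u^j)\,dx\to e(u)\,dx$ weakly. Let
$\chi\geq0$ be continuous. Apply~\eqref{eq:subdiv} to $u^j$ with
$\eps=\eps_j$ and $N\eps=\eps_i$, and let first $j\to\infty$ and then
$i\to\infty$. We get
$\int\chi\,e(u)\leq\liminf_j\int\chi\,e_{\eps_j}(u^j)$. The same holds for
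$\max\chi-\chi$, and the total masses converge. This gives the weak
convergence.
\end{proof}

A \emph{proximal sequence} is a finite sequence $u_0,\dots,u_N$ with
$u_k=R_{\lambda_k}u_{k-1}$. Its \emph{duration} is $t_N$. The second part
of the next lemma says that a large Lipschitz constant can persist only
if the maps oscillate at the corresponding scale.

\begin{lemma}\label{lem:grad}
There is $\theta\in(0,\theta_0/4]$, depending only on $M$ and $\varphi$,
such that the following hold whenever $L\geq1$ and
$r^2=t_N\leq\theta/L^2$.
\begin{enumerate}
\item[(i)] If $u_0$ is $L$-Lipschitz, then $u_1,\dots,u_N$ are uniquely
defined and $2L$-Lipschitz.
\item[(ii)] If $u_0,\dots,u_N$ are $L$-Lipschitz, $\eta>0$, and
$\rho(u_k(x),u_k(y))\leq\eta$ for all $k$ and all $x,y$ with
$|xy|\leq r$, then $\Lip u_N\leq2\eta/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L_0=L$ and $L_k=(1+C_0\lambda_kL_{k-1}^2)L_{k-1}$. Then
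$L_k^{-2}\geq L_{k-1}^{-2}-2C_0\lambda_k$. As $2C_0\theta\leq3/4$, we get
$L_k\leq2L$. Now~(i) follows from Lemma~\ref{lem:res} by induction.

For~(ii), consider the increasing functions
\[
 \psi_k(s)=\eta\Bigl(1-\frac{t_k}{r^2}+\frac{2s}r-\frac{s^2}{r^2}\Bigr),
 \qquad0\leq s\leq r .
\]
We show by induction that $\rho(u_k(x),u_k(y))\leq\psi_k(|xy|)$ for
$|xy|\leq r$. The case $k=N$ gives the assertion. The inequality is
clear if $k=0$, and also if $|xy|\in\{0,r\}$.

Suppose that it holds for $k-1$ and fails for $k$. Put $f=u_{k-1}$ and
$\lambda=\lambda_k$, and let $u^j\to u_k$ be the fixed points in the
proof of Lemma~\ref{lem:res}. Let $(x,y)$ maximize
$\rho(u^j(x),u^j(y))-\psi_k(|xy|)$ subject to $|xy|\leq r$. For large
$j$, the maximum is positive and $s=|xy|$ stays in a compact subset of
$(0,r)$. Put $h=\rho(u^j(x),u^j(y))$ and $h_0=\rho(f(x),f(y))$. Both are
at most $2\eta$ for large $j$.

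Take $O$ as in~\eqref{eq:mirror} and $\eps=\eps_j$. By maximality, the
integral in~\eqref{eq:two} for $v=v'=u^j$ is at most
\[
 h+\int_{S_x}\bigl(\psi_k(s-2\eps\,\xi\cdot\nu+K\eps^2)-\psi_k(s)\bigr)d\xi
 \leq h+\frac{2\eta K\eps^2}{r}-\frac{4\eta\eps^2}{nr^2}.
\]
By~\eqref{eq:F}, the last distance in~\eqref{eq:two} is at most
$(1+C\lambda L^2)\max\{h,h_0\}$. Using~\eqref{eq:alpha}, we arrive at
\[
 h+\frac{\lambda\eta}{r^2}\bigl(8-4nKr-CL^2r^2\bigr)\leq\max\{h,h_0\}.
\]
For small $\theta$, the bracket is at least $1$. Then
$h+\lambda\eta/r^2\leq h_0\leq\psi_{k-1}(s)$, that is, $h\leq\psi_k(s)$.
This is a contradiction.
\end{proof}

\section{The proximal point algorithm and the heat flow}\label{sec:ppa}

We call a proximal sequence \emph{$L$-controlled} if $L\geq1$, its terms
are $L$-Lipschitz, and its mesh $|\lambda|=\max_k\lambda_k$ is at most
$\theta_0/L^2$. We put $\bar u(0)=u_0$ and $\bar u(t)=u_k$ for
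$t\in(t_{k-1},t_k]$. By Lemma~\ref{lem:res}(i) and the Cauchy--Schwarz
inequality, for $l<k$,
\begin{equation}\label{eq:diss}
 \frac{D(u_l,u_k)^2}{t_k-t_l}
 \leq\sum_{i=l+1}^k\frac{D(u_{i-1},u_i)^2}{\lambda_i}
 \leq2\bigl(E(u_l)-E(u_k)\bigr).
\end{equation}

\begin{lemma}\label{lem:error}
Let $\{u_k\}$ be $L$-controlled. The following hold on any interval
$[0,S]$ on which the curves involved are defined.
\begin{enumerate}
\item[(i)] If $\{u'_k\}$ is $L$-controlled with mesh $|\lambda'|$ and
$u_0'=u_0$, then
\[
 D(\bar u(t),\bar u'(t))^2\leq Ce^{CL^2t}(|\lambda|+|\lambda'|)E(u_0).
\]
\item[(ii)] If $u$ is a regular solution with constant $\Lambda$ and
$u(0)=u_0$, then
\[
 D(\bar u(t),u(t))^2\leq Ce^{(CL^2+\Lambda)t}|\lambda|E(u_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in[t_{k-1},t_k]$, let $\nu_t$ be the probability measure with mass
$(t-t_{k-1})/\lambda_k$ at $u_k$ and the remaining mass at $u_{k-1}$. Put
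$Q(t,v)=\int D(\cdot,v)^2d\nu_t$ and $\delta(t)=E(u_{k-1})-E(u_k)$. Then
$\int\delta\,dt\leq|\lambda|E(u_0)$. By~\eqref{eq:diss}, both
$D(u_{k-1},v)^2$ and $D(u_k,v)^2$ are at most
$2Q(t,v)+4\lambda_k\delta(t)$. Hence Lemma~\ref{lem:res}(ii) gives
\begin{equation}\label{eq:devi}
 \partial_tQ(t,v)+2\int E\,d\nu_t\leq2E(v)+CL^2Q(t,v)+C\delta(t).
\end{equation}

For~(i), integrate~\eqref{eq:devi} in $v$ with respect to $\nu'_t$, and
add the inequality with the roles of the sequences exchanged. The
energies cancel. Thus $y(t)=\iint D^2\,d\nu_t\,d\nu'_t$ satisfies
$y(0)=0$ and $\dot y\leq CL^2y+C(\delta+\delta')$ almost everywhere.

For~(ii), put $y(t)=Q(t,u(t))$. Add~\eqref{eq:devi} with $v=u(t)$ to the
integral of~\eqref{eq:evi} with respect to $\nu_t$. This gives
$\dot y\leq(CL^2+\Lambda)y+C\delta$.

In both cases, the conclusion follows from Gronwall's inequality and the
bound $D(u_{k-1},u_k)^2\leq2|\lambda|E(u_0)$.
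\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:local}]
We first construct the flow. Let $L=\max\{1,\Lip u_0\}$. By
Lemma~\ref{lem:grad}(i), each partition of $[0,\theta/L^2]$ defines a
$2L$-controlled sequence. By Lemma~\ref{lem:error}(i)
and~\eqref{eq:interp}, $\bar u$ converges uniformly on
$M\times[0,\theta/L^2]$ as the mesh tends to $0$. The limit $u$ satisfies
$\Lip u(t)\leq2L$. For finitely many disjoint intervals $[a_i,b_i]$,
\eqref{eq:diss} gives
\[
 \sum_iD(u(a_i),u(b_i))\leq\Bigl(2E(u_0)\sum_i(b_i-a_i)\Bigr)^{1/2},
\]
so $u$ is absolutely continuous. Integrate~\eqref{eq:devi} over an
arbitrary time interval, and use Fatou's lemma and the lower
semicontinuity of $E$. We obtain the integrated form of~\eqref{eq:evi}
with $\Lambda=CL^2$. Thus $u$ is a regular solution.

By Lemma~\ref{lem:error}(ii), each regular solution is, for a short time
after any time $s$, the limit of the proximal sequences starting at its
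value at $s$. This proves uniqueness. Concatenation gives a maximal
solution on an interval $[0,T)$, and
\begin{equation}\label{eq:rate}
 T-t\geq\theta/\max\{1,\Lip u(t)\}^2\quad\text{for all } t<T .
\end{equation}
Here we may use $\varphi(s)=s$, so that $\theta$ depends only on $M$.

We record two inequalities for regular solutions. The first is
\begin{equation}\label{eq:energy}
 D(u(s),u(t))^2\leq2(t-s)\bigl(E(u(s))-E(u(t))\bigr)\quad(s<t).
\end{equation}
For short intervals it follows from~\eqref{eq:diss} and lower
semicontinuity, and for long ones by subdivision and the Cauchy--Schwarz
inequality. For the second, let $L\geq1$, let $u$ and $u'$ be regular
solutions whose values on $[s,t]$ are $L$-Lipschitz, and put
$h=\rho(u,u')^2$. On short time intervals, Lemma~\ref{lem:res}(iii) and
uniform convergence give $\partial_th-\Delta h\leq C_1L^2h$, where $C_1$
depends only on $M$. The function $h$ is continuous. Testing with
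nonnegative solutions of the backward heat equation and concatenating,
we get
\begin{equation}\label{eq:stab}
 h(t)\leq e^{C_1L^2(t-s)}e^{(t-s)\Delta}h(s),
 \qquad
 \int_Mh(t)\,dx\leq e^{C_1L^2(t-s)}\int_Mh(s)\,dx .
\end{equation}

We now finish the proof of~(i). Given $[a,b]\subset(0,T)$, choose
$s\in(0,a)$ at which $u$ has a finite metric derivative.
Apply~\eqref{eq:stab} to $u$ and $u(\cdot+\tau)$. The heat kernel is
bounded for times at least $a-s$. Hence
$\rho(u(t+\tau),u(t))=O(\tau)$ uniformly on $M\times[a,b]$, and $u$ is
locally Lipschitz on $M\times(0,T)$.

Suppose that $T<\infty$. By~\eqref{eq:rate}, there are $T_i\uparrow T$
such that $L_i=\sup_{t\leq T_i}\Lip u(t)$ tends to $\infty$ and
$\Lip u(T_i)\geq L_i/2$. Put $r_i=\sqrt\theta/(2L_i)$. Let $\eta_i$ be the
maximum of $\rho(u(t)(x),u(t)(y))$ over $t\leq T_i$ and $|xy|\leq r_i$.
Apply Lemma~\ref{lem:grad}(ii), with $2L_i$ in place of $L$, to proximal
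sequences approximating $u$ on $[T_i-r_i^2,T_i]$. In the limit we get
$L_i/2\leq2\eta_i/r_i$, that is, $\eta_i\geq\sqrt\theta/8$. Since
$r_i\to0$, equicontinuity fails.

We finally show~(ii). Let $L\geq1$ bound $\Lip u(t)$ on $[0,S]$, and let
$(8L)^2\lambda_*\leq\theta/2$. By Lemma~\ref{lem:error}(ii), it suffices
to show that each $u_k$ is uniquely defined and $4L$-Lipschitz if
$\lambda_*$ is small. Assume this for all smaller indices. By
Lemma~\ref{lem:grad}(i), $u_k$ is uniquely defined and $u_0,\dots,u_k$ is
$8L$-controlled. If $t_k\leq\theta/L^2$, the same lemma gives
$\Lip u_k\leq2L$. Otherwise, choose $l<k$ such that $r^2=t_k-t_l$
satisfies $\theta/2\leq(8Lr)^2\leq\theta$. By Lemma~\ref{lem:error}(ii)
and~\eqref{eq:interp}, we have $\rho(u_i,u(t_i))\leq Lr/2$ for all
$i\leq k$, provided that $\lambda_*$ is small, independently of $k$.
So $\rho(u_i(x),u_i(y))\leq2Lr$ for $|xy|\leq r$.
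Lemma~\ref{lem:grad}(ii), applied to $u_l,\dots,u_k$, gives
$\Lip u_k\leq4L$.
\end{proof}

\section{The proximal point algorithm on surfaces}\label{sec:surf}

In this section $n=2$. By Lemma~\ref{lem:KS}(i), the energy is
conformally invariant. We write $B_R=\{z\in\C:|z|<R\}$. Since $X$ need
not be locally compact, rescaled maps need not have a limit. The next
lemma therefore takes limits of scalar functions only.

\begin{lemma}\label{lem:4pi}
Let $v_i=R_{\lambda_i}f_i$ be resolvents given by Lemma~\ref{lem:res},
with $\sup_iE(v_i)<\infty$. Let $\Psi_i\colon B_{R_i}\to M$ be conformal
embeddings with area Jacobians $\mathcal J_i$, where $R_i\to\infty$.
Suppose that
\begin{enumerate}
\item[(a)] the maps $V_i=v_i\circ\Psi_i$ are uniformly Lipschitz;
\item[(b)] $\tau_i=\mathcal J_i\,\rho(V_i,f_i\circ\Psi_i)/\lambda_i$
tends to $0$ in $L^2_{\mathrm{loc}}(\C)$;
\item[(c)] $\liminf_i\rho(V_i(0),V_i(z_i))>0$ for a bounded sequence
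$\{z_i\}$.
\end{enumerate}
Then, along a subsequence,
$\lim_{R\to\infty}\lim_{i\to\infty}E(v_i;\Psi_i(B_R))\geq4\pi$.
\end{lemma}

\begin{proof}
In this proof, $C$ may depend on the bound in~(a). Write
$\Gamma=\Gamma_{V_i}$, $e_i=\Gamma_{11}+\Gamma_{22}$, and
$H_i=\Gamma_{11}-\Gamma_{22}-2\sqrt{-1}\,\Gamma_{12}$. These functions are
uniformly bounded, $|H_i|\leq e_i$, and the larger eigenvalue of $\Gamma$
is $(e_i+|H_i|)/2$.

We first show that $H_i\to0$ along a subsequence. Let $Z$ be a smooth
vector field with compact support in $B_{R_i}$. Replacing $V_i(z)$ with
$V_i(z+sZ(z))$ changes $\Phi(v_i,f_i)/\lambda_i$ by at most
$C|s|\int\tau_i|Z|+O(s^2)$. By a change of variables, it changes the
energy by $s\int(\Gamma-\frac12e_iI):\nabla Z+O(s^2)$. The minimality of
$v_i$ gives
\[
 \Bigl|\int\bigl(\Gamma-\tfrac12e_iI\bigr):\nabla Z\Bigr|
 \leq C\int\tau_i|Z| .
\]
Hence $|\bar\partial H_i|\leq C\tau_i$. By the interior estimate for
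$\bar\partial$, the sequence $\{H_i\}$ is bounded in
$W^{1,2}_{\mathrm{loc}}$. A subsequence thus converges in
$L^2_{\mathrm{loc}}$ to an entire function. The limit is integrable
because the energies are bounded, so it is zero.

Put $\vartheta_i=\min\{d(V_i(0),V_i),\pi\}$ and
$g_i=1-\cos\vartheta_i$. The quadratic form $(d\vartheta_i)^2$ is at most
$\Gamma$ almost everywhere. Together with Lemma~\ref{lem:res}(iv), this
gives
\[
 \Delta g_i\geq e_i(1-g_i)-5\tau_i,\qquad
 |\nabla g_i|^2\leq g_i(2-g_i)\frac{e_i+|H_i|}2,\qquad
 g_i\leq C|z|^2 .
\]
Along a subsequence, $g_i\to g$ locally uniformly and weakly in
$W^{1,2}_{\mathrm{loc}}$, and $e_i\to e$ weakly$^*$ in
$L^\infty_{\mathrm{loc}}$. The Lipschitz function $g\colon\C\to[0,2]$ is
not identically zero by~(c), and
\[
 \Delta g\geq e(1-g),\qquad|\nabla g|^2\leq g(2-g)\frac e2,\qquad
 g\leq C|z|^2 .
\]
For $\delta>0$, the chain rule yields
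\[
 \Delta\log(g+\delta)
 \geq\frac{e(1-g)}{g+\delta}-\frac{e\,g(2-g)}{2(g+\delta)^2}
 =\frac e2\cdot\frac{2\delta-g^2-2g\delta}{(g+\delta)^2}\geq-\frac e2 .
\]
On a large disc, let $U$ be a $C^1$ solution of $\Delta U=e/2$. The
function $\log g+U$ is a decreasing limit of subharmonic functions and is
not identically $-\infty$. So it is subharmonic, and its circular means
are finite and convex in the logarithm of the radius. Put
$A(r)=\frac12\int_{B_r}e$ and let $\ell(r)$ be the mean of $\log g$ over
$\partial B_r$. We have shown that
\[
 W(s)=\ell(\exp s)+\frac1{2\pi}\int_0^{\exp s}\frac{A(r)}r\,dr-2s
\]
is a finite convex function on the real line. Since $g\leq C|z|^2$, it is
bounded above for $s\leq0$, and hence it is nondecreasing. Since
$g\leq2$, for $s\geq0$ we have
\[
 W(0)\leq W(s)\leq C+\Bigl(\frac{A(\infty)}{2\pi}-2\Bigr)s .
\]
Therefore $A(\infty)\geq4\pi$. As $A(R)=\lim_iE(v_i;\Psi_i(B_R))$, the
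proof is complete.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $a>0$ and $L_i\to\infty$. For each $i$, let a proximal sequence of
$L_i$-Lipschitz maps be given, whose duration $r_i^2$ satisfies
$a\leq r_i^2L_i^2\leq\theta$ and whose last term has Lipschitz constant
at least $aL_i$. Suppose that the energies are uniformly bounded and that
the difference $\delta_i$ between the first and last energies tends to
$0$. Then, along a subsequence, there are terms $v_i$ of these sequences
and a point $x\in M$ such that $\liminf_iE(v_i;U)\geq4\pi$ for every open
neighborhood $U$ of $x$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grad}(ii), some term of the $i$th sequence maps two
points $x_i,y_i$ with $|x_iy_i|\leq r_i\leq1/L_i$ to points at
$\rho$-distance at least $a^{3/2}/2$. By~\eqref{eq:diss}
and~\eqref{eq:interp}, any two terms $v,v'$ satisfy
$\max\rho(v,v')^4\leq CL_i^2r_i^2\delta_i\to0$. So, for large $i$, every
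term separates $x_i$ and $y_i$ by at least $a^{3/2}/4$.
By~\eqref{eq:diss} again, some step $v_i=R_{\lambda_i}f_i$ of the $i$th
sequence satisfies
\[
 \frac{D(v_i,f_i)^2}{\lambda_i^2L_i^2}
 \leq\frac{2\delta_i}{r_i^2L_i^2}\to0 .
\]
We may assume that $x_i\to x$. In an isothermal coordinate near $x$, put
$\Psi_i(z)=x_i+z/L_i$. The conditions~(a) and~(c) of Lemma~\ref{lem:4pi}
hold, and the last display gives~(b). Since $\Psi_i(B_R)\subset U$ for
fixed $R$ and large $i$, the conclusion follows.
\end{proof}

\begin{corollary}\label{cor:loss}
Let $a>0$ and $L_i\to\infty$. Let $u^i$ be regular solutions on
$[S_i,T_i]$ such that $T_i-S_i\geq a/L_i^2$, $\Lip u^i(t)\leq L_i$, and
$\Lip u^i(T_i)\geq L_i/2$. Suppose that $E(u^i(S_i))$ and $E(u^i(T_i))$
have the same finite limit $\mathcal E$, and that $D(u^i(T_i),v)\to0$.
Then $E(v)\leq\mathcal E-4\pi$.
\end{corollary}

\begin{proof}
Put $r_i^2=\min\{a,\theta/4\}/L_i^2$ and approximate $u^i$ on
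$[T_i-r_i^2,T_i]$ by a proximal sequence. Its terms are $2L_i$-Lipschitz.
By lower semicontinuity, we can take the mesh so small that the last term
has Lipschitz constant at least $L_i/3$, energy at least
$E(u^i(T_i))-1/i$, and distance at most $1/i$ from $u^i(T_i)$.
Lemma~\ref{lem:conc}, with $2L_i$ in place of $L_i$, gives terms $v_i$
and a point $x$. We have $E(v_i)\to\mathcal E$, and $D(v_i,v)\to0$
by~\eqref{eq:diss}. By Lemma~\ref{lem:KS}(ii), the energy of $v$ outside
any closed ball about $x$ is at most $\mathcal E-4\pi$. We let the radius
tend to $0$.
\end{proof}

We also need the following form of the standard Lipschitz truncation.

\begin{lemma}\label{lem:dense}
If $E(v)<\infty$, then there are Lipschitz maps $f_j\colon M\to X$ such
that $D(f_j,v)\to0$ and $E(f_j)\to E(v)$.
\end{lemma}

\begin{proof}
Take $g$ as in Lemma~\ref{lem:KS}(iii). Let $M_j$ be the set $\{g\leq j\}$
with the exceptional null set removed, and let $a_j$ be the area of its
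complement. Then $j^2a_j\to0$, and $v$ is $2j$-Lipschitz on $M_j$.
A Lipschitz map from a subset of a Euclidean space into a complete
$\CAT(0)$ space extends with the same constant~\cite{LS}. Embedding $M$
smoothly in a Euclidean space, we extend $v|_{M_j}$ to a $Cj$-Lipschitz
map $\tilde f_j\colon M\to Y$. Each point of $M$ lies within $C\sqrt{a_j}$
of $M_j$, so $|\tilde f_j|\to1$ uniformly. By~\eqref{eq:cone}, the map
$f_j=\tilde f_j/|\tilde f_j|$ is $Cj$-Lipschitz for large $j$. It equals
$v$ on $M_j$, so $e(f_j)=e(v)$ almost everywhere on $M_j$. Hence
$D(f_j,v)\to0$ and $E(f_j)\leq E(v)+Cj^2a_j$. Lower semicontinuity
completes the proof.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:surface}]
We first construct the flow for a short time. Let $f_j$ be any Lipschitz
maps with $D(f_j,u_0)\to0$ and $E(f_j)\to E(u_0)$, and let $u^j$ be the
maximal regular solution starting at $f_j$. Fix $a>0$ with
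$e^{C_1a}\leq3/2$. We claim that there is $\delta\in(0,a]$ such that,
for all large $j$,
\begin{equation}\label{eq:smooth}
 t\,\bigl(\Lip u^j(t)\bigr)^2\leq a
\end{equation}
for each $t\leq\delta$ in the domain of $u^j$.

If not, then along a subsequence there are $\delta_j\to0$ such that the
supremum of the left side over $[0,\delta_j]$ is finite and exceeds $a$.
Choose $T_j\leq\delta_j$ at which at least half of the supremum is
attained. Put $S_j=T_j/2$ and $L_j=2\Lip u^j(T_j)$. Then
$\Lip u^j\leq L_j$ on $[S_j,T_j]$, $T_j-S_j\geq a/L_j^2$, and
$L_j\to\infty$. By~\eqref{eq:energy}, both $u^j(S_j)$ and $u^j(T_j)$ tend
to $u_0$. Their energies are at most $E(f_j)$, so they tend to $E(u_0)$
by lower semicontinuity. Corollary~\ref{cor:loss} gives
$E(u_0)\leq E(u_0)-4\pi$, which is absurd. This proves the claim.
By~\eqref{eq:rate}, $u^j$ is then defined on all of $[0,\delta]$.

Let $t\in(0,\delta]$ and $m\in\N$. Apply~\eqref{eq:stab} on the intervals
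$[2^{-k}t,2^{1-k}t]$ for $k=1,\dots,m$, with the Lipschitz bounds given
by~\eqref{eq:smooth}. Using also~\eqref{eq:energy}, we get
\[
 D(u^j(t),u^l(t))^2\leq3\Bigl(\frac32\Bigr)^m
 \Bigl(D(f_j,f_l)^2+2^{1-m}t\bigl(E(f_j)+E(f_l)\bigr)\Bigr).
\]
Letting $j,l\to\infty$ and then $m\to\infty$, we see that $u^j(t)$
converges to a map $u(t)$, which also satisfies~\eqref{eq:smooth}.
By~\eqref{eq:stab}, the curve $u$ agrees after each $s\in(0,\delta)$ with
the regular solution starting at $u(s)$, for a time that is locally
uniform in $s$. So $u$ is a regular solution on $(0,\delta)$. Moreover,
$E(u(t))\leq E(u_0)$ and $D(u(t),u_0)^2\leq2tE(u_0)$. By interlacing two
sequences $\{f_j\}$, we see that they have the same limit $u(t)$ for
small $t$.

We next show uniqueness. Let $u'$ be any curve as in the theorem. For
large $j$, the maps $f_j=u'(1/j)$ are Lipschitz and converge to $u_0$.
Their energies converge to $E(u_0)$ by monotonicity and lower
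semicontinuity. For this choice, $u^j(t)=u'(t+1/j)$ for small $t$. Hence
$u'=u$ near $0$. The same argument applies after any time at which two
such curves agree. By continuity, they agree for all time.

We finally continue the flow. By Theorem~\ref{thm:local}, $u$ extends as
a regular solution to a maximal interval $(0,T)$. Suppose that
$T<\infty$. By~\eqref{eq:energy}, the limit $u(T)$ exists in $L^2(M,X)$.
By~\eqref{eq:rate}, there are $T_i\uparrow T$ such that
$L_i=\sup_{[T/2,T_i]}\Lip u$ tends to $\infty$ and
$\Lip u(T_i)\geq L_i/2$. Corollary~\ref{cor:loss} with $S_i=T_i-L_i^{-2}$
gives $E(u(T))\leq\lim_{t\uparrow T}E(u(t))-4\pi$. We start again from
$u(T)$, and this can happen at most $E(u_0)/(4\pi)$ times. If
$E(u_0)\leq4\pi$ and $T<\infty$, then $E(u(t))=4\pi$ on $(0,T)$.
By~\eqref{eq:energy}, $u$ is then constant in $t$, which
contradicts~\eqref{eq:rate}.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:forever}]
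We first show~(i). Put $\ell_m=4^m$. If~(i) fails for all $\lambda_*$ and
$L_*$, then for each $i$ with $\ell_i\geq L$ there is a proximal sequence
with mesh at most $\theta/(8\ell_{2i}^2)$ whose initial map satisfies the
hypotheses and one of whose terms has Lipschitz constant greater than
$\ell_{2i}$.

For $i\leq m\leq2i$, let $N_m$ be the first index at which the Lipschitz
constant exceeds $\ell_m$. By Lemma~\ref{lem:grad}(i), the terms up to
$N_m$ are $2\ell_m$-Lipschitz, and
$t_{N_m}-t_{N_{m-1}}>4\theta/\ell_m^2$ for $m>i$. So for each $m>i$ there
is a block of consecutive terms, starting no earlier than $N_{m-1}$ and
ending at $N_m$, whose duration $r^2$ satisfies
$\theta/2\leq(2\ell_mr)^2\leq\theta$. These $i$ blocks have no step in
common, so the energy decreases by at most $4\pi/i$ in one of them.
Lemma~\ref{lem:conc} applies to the blocks chosen in this way and gives
$\mathcal E\geq4\pi$. This contradiction proves~(i).

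For~(ii), we decrease $\lambda_*$ so that $\lambda_*L_*^2\leq\theta_0$.
By~\eqref{eq:diss} and $\sum_k\lambda_k=\infty$, we have
$D(u_{k-1},u_k)/\lambda_k\to0$ along a subsequence. By the
Arzel\`a--Ascoli theorem, we may assume that this subsequence converges
uniformly to a Lipschitz map $u$. Divide the inequality in
Lemma~\ref{lem:res}(ii) by $2\lambda_k$ and pass to the limit. We get
\[
 E(u)+E(\rho(u,v))\leq E(v)+C_0L_*^2D(u,v)^2
\]
for all $v$ of finite energy. If $v=u$ outside a sufficiently small ball,
then the Poincar\'e inequality gives
$C_0L_*^2D(u,v)^2\leq E(\rho(u,v))$, and hence $E(u)\leq E(v)$. Thus $u$
is harmonic. Continuous maps at uniform distance less than $\pi$ are
homotopic along geodesics. By Lemma~\ref{lem:res}(i), this applies to
consecutive terms, so $u$ is homotopic to $u_0$.
\end{proof}

\section{Three corollaries of the main theorems}\label{sec:cor}

\begin{corollary}\label{cor:sharp}
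Let $M$ be a flat two-dimensional torus and $X=\Sph^2$. For each
$\mathcal E>4\pi$ there is $L\geq1$ for which no $\lambda_*$ and $L_*$
satisfy the part~\textup{(i)} of Theorem~\ref{thm:forever}.
\end{corollary}

\begin{proof}
Inserting a concentrated inverse stereographic projection into a constant
map, we get a smooth map $u_0$ of degree one with $E(u_0)<\mathcal E$.
Put $L=\max\{1,\Lip u_0\}$. The proof of Theorem~\ref{thm:forever}(ii)
uses only the conclusion of~(i). So~(i) would give a Lipschitz, and hence
smooth, harmonic map of degree one from the torus to $\Sph^2$. By a
theorem of Eells and Wood~\cite{EW}, there is no such map.
\end{proof}

Since the resolvent is single valued and continuous, it can be applied to
families of maps. This shows that a sweepout of $X$ by spheres which
cannot be deformed to points needs energy at least $4\pi$. The identity
map of $\Sph^2$ shows that the constant is optimal.

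\begin{corollary}\label{cor:width}
Let $X$ be a complete $\CAT(1)$ space, $P$ a topological space, and
$F\colon P\times\Sph^2\to X$ a continuous map. Suppose that the maps
$F_p=F(p,\cdot)$ are uniformly Lipschitz and that $\sup_pE(F_p)<4\pi$.
Then $F$ is homotopic to a map which is constant on each
$\{p\}\times\Sph^2$, by a homotopy that fixes every constant $F_p$.
\end{corollary}

\begin{proof}
Take $\lambda_*$ and $L_*$ from Theorem~\ref{thm:forever}, with
$\lambda_*L_*^2\leq\theta_0$, and put $R=R_{\lambda_*}$. Integrating
Lemma~\ref{lem:res}(iii) and using~\eqref{eq:interp}, we see that
$p\mapsto R^NF_p$ is continuous in the uniform metric. Consecutive
families are homotopic along geodesics, and $R$ fixes constant maps. It
suffices to show that the diameter of the image of $R^NF_p$ tends to $0$
uniformly in $p$. Indeed, we can then contract each map along geodesics
to its value at the north pole.

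Let $p_i\in P$ and $N_i\to\infty$. By~\eqref{eq:diss}, there are
$k_i\leq N_i$ such that $f_i=R^{k_i-1}F_{p_i}$ and $v_i=Rf_i$ satisfy
$D(v_i,f_i)\to0$. The diameter of the image of $v_i$ tends to $0$.
Otherwise, along a subsequence, $v_i$ would separate two points
$x_i,y_i$ with $|x_iy_i|\leq\pi/2$ by a fixed amount. Lemma~\ref{lem:4pi},
applied to inverse stereographic projections with $\Psi_i(0)=x_i$, would
then contradict the energy bound.

Integrating Lemma~\ref{lem:res}(iv) with $q$ in the image of $v_i$, we now
get $E(v_i)\to0$. Hence $E(R^{N_i}F_{p_i})\to0$. Let $q_i$ be a value of
$R^{N_i}F_{p_i}$. The functions $\rho(q_i,R^{N_i}F_{p_i})$ are
$L_*$-Lipschitz, each has a zero, and their gradients tend to $0$ in
$L^2$. So they tend to $0$ uniformly, as required.
\end{proof}

\begin{corollary}\label{cor:kappa}
Let $\kappa>0$ and let $X$ be a complete $\CAT(\kappa)$ space. Define the
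algorithm and regular solutions through the metric $\sqrt\kappa\,d$.
Then Theorems~\ref{thm:local}--\ref{thm:forever} and
Corollary~\ref{cor:width} hold for $X$. If energies and Lipschitz
constants are measured with $d$, then $4\pi$ becomes $4\pi/\kappa$, and
the lower bound for $T$ becomes $\theta/\max\{1,\kappa(\Lip u_0)^2\}$.
\end{corollary}

\begin{proof}
The space $(X,\sqrt\kappa\,d)$ is a complete $\CAT(1)$ space, and the
rescaling multiplies energies by $\kappa$.
\end{proof}

\begin{remark}\label{rem:consistent}
Let $X$ be a complete $\CAT(0)$ space and take the integrand
$\min\{d,\pi\}^2/2$. The minimizer in Lemma~\ref{lem:res} is at uniform
distance less than $\pi$ from $f$, so it is also the minimizer for the
integrand $d^2/2$. Hence our flow is that of Theorem~\ref{thm:known}.
If instead $X$ is a closed Riemannian manifold, it is $\CAT(\kappa)$ for
large $\kappa$. At a time $t$ where $u$ is differentiable in $L^2$, the
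integrated form of~\eqref{eq:evi} and lower semicontinuity
give~\eqref{eq:evi} for all $v$. Take $v=\exp_{u(t)}(sZ)$, with $Z$ a
Lipschitz vector field along $u(t)$, and let $s\to0$ from both sides.
This shows that $u$ is a Lipschitz weak solution of the equation of Eells
and Sampson, and hence a classical solution for $t>0$.
\end{remark}

\end{document}
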